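\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal, Anytime Algorithms for Calibration with Isotonic Regression: Beyond Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\flushbottom

\begin{abstract}
We study the cost of calibrating $N$ ordered scores with the optimal monotone transform when the convex losses are accessed through their derivatives. The best known algorithms locate the optimal staircase on a grid of $U$ cells in $O(N\log U)$ time. We give a randomized anytime algorithm that is always correct, uses linear space and never exceeds this bound by more than a constant factor. For Lipschitz, strongly convex losses with a polynomially bounded ratio of constants, its expected time is $O(N)$ when $U\leq N^{1-\eta}$ for a fixed $\eta>0$, and $O(N\sqrt{\log N})$ when $U=N$. We prove a matching lower bound for every sample size, precision and ratio of constants, which determines the randomized complexity of this class of losses. We also prove that deterministic algorithms need $\Omega(N\log U)$ evaluations. The speedup extends to exact integer problems and to approximate minimization of arbitrary Lipschitz convex losses.
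\end{abstract}

\section{Introduction}
\subsection{Calibration}
A learner may rank its samples well and still produce scores that are poor numerical estimates. Calibration corrects such scores with a transform that is fitted after training. The transform can be a sigmoid \cite{platt}, a histogram over fixed bins \cite{binning}, or an arbitrary nondecreasing function \cite{zadrozny}. The last choice, isotonic regression, keeps the ranking and lets the data decide the shape.

\subsection{Pooling Methods}
For the square error, the optimal transform is a staircase, which is found in linear time by pooling adjacent violators \cite{ayer}. Pooling remains valid for general convex losses \cite{best}, and the optimum has min-max representations in wide generality \cite{chatterjee}. However, each pooling step minimizes a sum of losses, which is expensive unless the sum has a short description. The fast methods based on dynamic programming \cite{rote,yu} or on quantized sequential updates \cite{quantized} likewise obtain their running times from the form of the absolute or the square error.

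\subsection{Bisection Methods}
For general losses, one can instead halve an interval around every calibrated value with a single pass over the samples. Gokcesu and Gokcesu \cite{source} design an anytime algorithm of this kind for strictly convex losses. Their main algorithmic theorem shows that, from an initial range $[B,A]$, it reaches the precision $\delta$ in linear space and $O(N\log U)$ time, where $U=(A-B)/\delta$. The same time bound was obtained earlier by Ahuja and Orlin \cite{ahuja} and by Hochbaum and Queyranne \cite{hochbaum}. To our knowledge, it is the best known bound for losses given by an oracle, even when they are Lipschitz and strongly convex.

\subsection{Sampling Methods}
Discarding candidates with a small random sample is a classical idea in selection \cite{floyd} and low dimensional linear programming \cite{clarkson}. In finite-sum optimization, variance reduction combines a full pass with sampled corrections \cite{svrg}, which may be drawn nonuniformly \cite{xiao}. Hannah et al.\ \cite{hannah} show that this removes a logarithmic factor for smooth problems whose condition number is polynomially smaller than $N$. We borrow these ideas, but the results themselves do not apply. Our losses need not be smooth, and each acts on its own coordinate, so the finite-sum condition number is at least $N$. Our problem also asks for the row maxima of a Monge array, for which a linear number of entries suffices \cite{smawk}. Here, however, one entry is a sum of up to $N$ derivatives.

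\subsection{Contributions and Organization}
We show that bisection can be beaten, and we determine by how much. For $G$-Lipschitz, $\mu$-strongly convex losses, let $K=G/(\mu\delta)$, $r=\log(U/N)$ and
\begin{align}
\Phi=\min\Big\{\log U,\;1+r+\sqrt{r^2+\log K}\Big\},\label{eq:Phi}
\end{align}
where $\log$ has base $2$ and $r$ may be negative. We prove that the randomized complexity is $\Theta(N\Phi)$ and the deterministic complexity is $\Theta(N\log U)$. Table~\ref{tab} shows the main regimes.

\begin{table}[h]
\centering
\caption{Time for $U=N^{\alpha}$ cells when $K\leq N^{O(1)}$}\label{tab}
\begin{tabular}{c|c|c}
&Bisection \cite{source,ahuja,hochbaum}&This work (optimal)\\\hline
$0<\alpha<1$&$O(N\log N)$&$\Theta(N)$\\
$\alpha=1$&$O(N\log N)$&$\Theta(N\sqrt{\log N})$\\
$\alpha>1$&$O(N\log N)$&$\Theta(N\log N)$
\end{tabular}
\end{table}

In Section~\ref{sec:cuts}, we describe the optimal staircase by its cuts. In Section~\ref{sec:split}, we find many cuts at once by sampling. In Section~\ref{sec:anytime}, we build the anytime algorithm and prove the upper bound. In Section~\ref{sec:lower}, we prove the lower bounds. Section~\ref{sec:conc} concludes.

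\section{Optimal Monotone Transform is Determined by Its Cuts}\label{sec:cuts}
In this section, we state the problem and reduce it to the maximization of prefix sums.

\subsection{Problem Definition}
The input consists of a range $[B,A]$ and $N$ samples. For each $n\in\{1,\ldots,N\}$,
\begin{enumerate}
\item We have a score $x_n$. As in \cite{source}, the scores are given in order. We take $x_1<\cdots<x_N$, so tied samples count as one sample with their summed loss.
\item We have a continuous convex loss $l_n$ on $[B,A]$, whose right derivative is denoted by $d_n$.
\item We choose a calibrated value $z_n=C(x_n)$, where $C$ is nondecreasing.
\end{enumerate}

\begin{definition}\label{def:problem}
An optimal staircase is a vector
\begin{align*}
z^*\in\argmin_{B\leq z_1\leq\cdots\leq z_N\leq A}\sum_{n=1}^Nl_n(z_n).
\end{align*}
For an integer $k\geq1$, let $U=2^k$ and $\delta=(A-B)/U$. Divide $[B,A]$ into the cells $(B+(i-1)\delta,B+i\delta]$, $1\leq i\leq U$, with $B$ added to the first cell. An algorithm reaches precision $k$ when it has found the cell of every $z_n^*$.
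\end{definition}

Precision $k$ corresponds to $k$ iterations of the anytime algorithm in \cite{source}. We charge unit time for an evaluation of one $d_n$, an arithmetic operation, a comparison, or a uniform random draw from $[0,1]$. The next assumption is used only for running times, and the algorithm does not know its constants.

\begin{assumption}\label{ass}
There are $\mu>0$ and $G\geq2\mu(A-B)$ such that, for all $n$ and $B<t<t'<A$,
\begin{align*}
|d_n(t)|\leq G,&&d_n(t')-d_n(t)\geq\mu(t'-t).
\end{align*}
\end{assumption}

The displayed inequalities already force $G\geq\mu(A-B)/2$. Hence, the requirement $G\geq 2\mu(A-B)$ is a normalization that enlarges $G$ by a factor of at most $4$. It gives $K\geq2U$.

\subsection{Cuts of the Optimal Staircase}
For $t\in(B,A)$ and $j\in\{0,\ldots,N\}$, let
\begin{align*}
F_t(j)=\sum_{n=1}^jd_n(t).
\end{align*}
The \emph{cut} $c(t)$ is the largest maximizer of $F_t$. We also set $c(B)=0$ and $c(A)=N$. Since each $d_n$ is nondecreasing, for $t\leq t'$ and $j\leq j'$ we have the Monge inequality
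\begin{align}
F_t(j')-F_t(j)\leq F_{t'}(j')-F_{t'}(j).\label{eq:monge}
\end{align}
The following threshold property is known \cite{hochbaum}. We include a short proof.

\begin{lemma}\label{lem:cut}
The function $c$ is nondecreasing, and there is an optimal staircase with
\begin{align}
z_n^*\leq t\iff n\leq c(t),\qquad t\in(B,A).\label{eq:cut}
\end{align}
For strictly convex losses, it is the only optimal staircase.
\begin{proof}
If $t<t'$ and $c(t')<c(t)$, then \eqref{eq:monge} shows that $c(t)$ also maximizes $F_{t'}$, a contradiction. Thus, $c$ is nondecreasing and has a constant value $j\geq c(t)$ immediately to the right of $t$. The $d_n$ are right continuous, so $j$ maximizes $F_t$ and $j=c(t)$. Hence, $z_n^*=\inf\{t\in(B,A]:c(t)\geq n\}$ satisfies \eqref{eq:cut}. Every feasible $z$ has
\begin{align*}
\sum_nl_n(z_n)=\sum_nl_n(A)-\int_B^AF_t\big(\#\{n:z_n\leq t\}\big)\,dt,
\end{align*}
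and $z^*$ maximizes the integrand at every $t$. Finally, a strictly convex function has at most one minimizer on a convex set.
\end{proof}
\end{lemma}

From here on, $z^*$ is the staircase in \eqref{eq:cut}.

\begin{definition}
A bracket of depth $h$ is one of the $2^h$ equal parts of $[B,A]$. The group of a bracket $[a,b]$ consists of the samples $c(a)<n\leq c(b)$. Empty groups are discarded.
\end{definition}

By \eqref{eq:cut}, precision $k$ is reached once every sample is placed in a group of depth at least $k$. For $t\in(a,b)$, the cut $c(t)$ lies between $c(a)$ and $c(b)$, so it can be computed from the losses of that group alone. In particular, one scan splits a group at the midpoint of its bracket. We call the repetition of this step \emph{bisection}. It reaches precision $k$ in $O(Nk)$ time and $O(N)$ space.

\section{Randomized Algorithm to Find Many Cuts at Once}\label{sec:split}
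In this section, we split a single group into polynomially many parts. Relabel its samples as $1,\ldots,m$ and let
\begin{align}
q=2^{\max\{1,\lfloor(\log m)/6\rfloor\}}.\label{eq:q}
\end{align}
Then $q\leq\max\{2,m^{1/6}\}$ and $\log m\leq12\log q$. Let the levels $t_1<\cdots<t_{q-1}$ divide the bracket into $q$ equal parts. We write $F_i$ and $c_i$ for the prefix sums and the cut at $t_i$ within the group. Intervals of indices contain only integers.

\subsection{Verification of the Cuts}
A guess of all the cuts can be checked in $O(m)$ time, as the next lemma shows.

\begin{lemma}\label{lem:check}
Let $0=j_0\leq j_1\leq\cdots\leq j_q=m$. We have $j_i=c_i$ for all $1\leq i<q$ if and only if each such $j_i$ is the largest maximizer of $F_i$ on $[j_{i-1},j_{i+1}]$.
\begin{proof}
Necessity is clear. For sufficiency, we first show by downward induction on $i$ that $F_i(j)<F_i(j_i)$ for all $j>j_i$. For $j\leq j_{i+1}$, this is the hypothesis, which also settles $i=q-1$. For $j>j_{i+1}$, \eqref{eq:monge} gives
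\begin{align*}
F_i(j)-F_i(j_{i+1})\leq F_{i+1}(j)-F_{i+1}(j_{i+1})<0,
\end{align*}
and $F_i(j_{i+1})\leq F_i(j_i)$. Similarly, upward induction gives $F_i(j)\leq F_i(j_i)$ for all $j<j_i$, since for $j<j_{i-1}$,
\begin{align*}
F_i(j_{i-1})-F_i(j)\geq F_{i-1}(j_{i-1})-F_{i-1}(j)\geq0.
\end{align*}
Thus, $j_i$ is the largest maximizer on $[0,m]$.
\end{proof}
\end{lemma}

\subsection{Sampling Approach}
We maintain a window $[\lambda_i,\rho_i]$ of candidates for each $c_i$, where both endpoints are nondecreasing in $i$. Sample $n$ is \emph{active} at level $i$ if $\lambda_i<n\leq\rho_i$. The active levels of a sample are consecutive. Let $g_n$ and $g_n+w_n$ be the values of $d_n$ at its lowest and highest active levels, with $g_n=w_n=0$ if there are none. We measure progress by
\begin{align}
W=\sum_{n=1}^mw_n=\sum_{i=1}^{q-2}\;\sum_{\lambda_{i+1}<n\leq\rho_i}\big(d_n(t_{i+1})-d_n(t_i)\big).\label{eq:W}
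\end{align}
This quantity controls the sampling error. In turn, the sampling error will control the next value of $W$, even if the windows remain wide.

Let $\xi=1/(8q^2)$ and $s=\lceil192q^4\ln(2m)\rceil$. The splitting routine is the following.
\begin{enumerate}
\item Set $\lambda_i=0$ and $\rho_i=m$ for all $i$.
\item Compute all $g_n$ and $w_n$, the total $W$, and the prefix sums $P(j)=\sum_{n\leq j}g_n$.\label{st:pass}
\item IF $W=0$, let $j_i$ be the largest maximizer of $P$ on $[\lambda_i,\rho_i]$. Return these indices if they are nondecreasing and pass the test in Lemma~\ref{lem:check}. If they fail, go to Step~\ref{st:fall}.\label{st:zero}
\item IF $\log q$ sampling rounds have been made, go to Step~\ref{st:fall}. ELSE, start a round by drawing $n_1,\ldots,n_s$ independently, where $n$ has probability $w_n/W$.
\item For $j\in[\lambda_i,\rho_i]$, define
\begin{align*}
\hat F_i(j)=P(j)+\frac Ws\sum_{\nu:\,\lambda_i<n_\nu\leq j}\frac{d_{n_\nu}(t_i)-g_{n_\nu}}{w_{n_\nu}}.
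\end{align*}
Let $\lambda_i'$ and $\rho_i'$ be the first and last $j$ in the window with $\hat F_i(j)\geq\max\hat F_i-2\xi W$.\label{st:est}
\item Set $\lambda_i=\max_{i'\leq i}\lambda_{i'}'$ and $\rho_i=\min_{i'\geq i}\rho_{i'}'$. IF no window is empty, return to Step~\ref{st:pass}.\label{st:mono}
\item Find and return the cuts by $\log q$ stages of bisection.\label{st:fall}
\end{enumerate}

\begin{lemma}\label{lem:contract}
Suppose that every window contains its cut at the start of a round. With probability at least $1-2(2m)^{-4}$, the new windows also contain their cuts and the new total is at most $W/q$.
\begin{proof}
If $n$ is active at level $i$, then $0\leq d_n(t_i)-g_n\leq w_n$. Hence, $(\hat F_i(j)-P(j))/W$ is the mean of $s$ independent variables in $[0,1]$, and
\begin{align}
\mathbb E\hat F_i(j)=F_i(j)-F_i(\lambda_i)+P(\lambda_i).\label{eq:mean}
\end{align}
By Hoeffding's inequality \cite{hoeffding}, such a mean deviates from its expectation by more than $\xi$ with probability at most $2\exp(-2s\xi^2)\leq2(2m)^{-6}$. There are at most $(2m)^2$ pairs $(i,j)$. Thus, with the stated probability, all estimates are within $\xi W$ of \eqref{eq:mean}. We work on this event.

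The right side of \eqref{eq:mean} differs from $F_i(j)$ by a constant. Therefore, $c_i$ passes the threshold in Step~\ref{st:est}, and every $j$ that passes has
\begin{align}
F_i(j)\geq F_i(c_i)-4\xi W.\label{eq:near}
\end{align}
Since the cuts are nondecreasing, they also survive Step~\ref{st:mono}.

That step only shrinks the windows. So the $i^{th}$ inner sum in the new value of \eqref{eq:W} is zero if $\lambda_{i+1}'\geq\rho_i'$, and otherwise it is at most
\begin{align*}
&\sum_{\lambda_{i+1}'<n\leq\rho_i'}\big(d_n(t_{i+1})-d_n(t_i)\big)\\
&\quad=\big[F_{i+1}(\rho_i')-F_{i+1}(\lambda_{i+1}')\big]+\big[F_i(\lambda_{i+1}')-F_i(\rho_i')\big].
\end{align*}
By \eqref{eq:near}, $\lambda_{i+1}'$ is within $4\xi W$ of maximizing $F_{i+1}$, and $\rho_i'$ is within $4\xi W$ of maximizing $F_i$. Each of the two differences is thus at most $4\xi W$. The new total is at most $8q\xi W=W/q$.
\end{proof}
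\end{lemma}

\subsection{Efficient Implementation}
The windows may overlap heavily, so we avoid tabulating the estimates $\hat F_i$.

\begin{lemma}\label{lem:round}
Steps~\ref{st:pass}--\ref{st:mono} take $O(m)$ time and space per round.
\begin{proof}
One sweep finds the active levels of all samples. Step~\ref{st:pass} then uses at most $2m$ evaluations. The draws take $O(s\log(2m))$ time by binary search in the prefix sums of $w_n$.

Divide $[0,m]$ into segments by starting a new segment at every drawn index, every $\lambda_i$ and every $\rho_i+1$. There are $O(s+q)$ segments. Each window is a union of segments, on each of which $\hat F_i-P$ is constant. In $O(m)$ time, we store the running maxima of $P$ from both ends of each segment.

For a fixed $i$, a sweep over the segments and draws finds these constants, the value $\max\hat F_i$, and the first and last segments that reach the threshold. Two binary searches in the running maxima then give $\lambda_i'$ and $\rho_i'$. The maximizers in Step~\ref{st:zero} are found in the same way, without draws. The total cost is $O(m+(q+\log(2m))(s+q))$, which is $O(m)$ by \eqref{eq:q}.
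\end{proof}
\end{lemma}

\begin{definition}\label{def:spread}
For $\Gamma\geq2$, a group has spread at most $\Gamma$ if there is $\gamma>0$ such that, for each of its samples, $d_n(t_{q-1})-d_n(t_1)\leq2\Gamma\gamma$ and every nonzero increment $d_n(t_{i+1})-d_n(t_i)$ is at least $\gamma/q$.
\end{definition}

\begin{proposition}\label{prop:split}
The routine always returns the correct cuts, in $O(m\log q)$ time and $O(m)$ space. If the spread is at most $\Gamma$, its expected time is
\begin{align}
O\Big(m\min\Big\{\log q,\;1+\frac{\log\Gamma}{\log q}\Big\}\Big).\label{eq:split}
\end{align}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:check} and~\ref{lem:round} and the limit on the rounds. Let $R=15+\lfloor\log\Gamma/\log q\rfloor$. If $R>\log q$, the first claim implies \eqref{eq:split}.

Otherwise, suppose that the event of Lemma~\ref{lem:contract} occurs in every round that is made. Initially, $W\leq2m\Gamma\gamma\leq q^{13}\Gamma\gamma$. Within $R$ rounds we have $W<\gamma/q$, which forces $W=0$ by \eqref{eq:W}. Then $F_i-P$ is constant on the $i^{th}$ window, and this window contains $c_i$. Hence, Step~\ref{st:zero} returns the cuts after $O(mR)$ time. The probability that some round fails is at most $2(2m)^{-4}\log q$, so failures add $O(1)$ to the expected time.
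\end{proof}
\end{proposition}

\section{Anytime Algorithm to Find the Optimal Staircase Faster Than Bisection}\label{sec:anytime}
In this section, we apply the splitting routine recursively. No target precision is supplied.

\subsection{Algorithm and Complexity}
The algorithm is the following.
\begin{enumerate}
\item Start with the group of all samples and the bracket $[B,A]$.
\item Take a current group of smallest depth and split it with the routine in Section~\ref{sec:split}.\label{st:pick}
\item Replace it with its nonempty parts and return to Step~\ref{st:pick}.
\end{enumerate}
We also run a separate copy of bisection, alternating single operations between the two processes. On interruption, we report the groups of the process whose smallest depth is larger.

The current groups are disjoint and their depths differ by $O(\log(2N))$. We keep them in a circular array of lists indexed by depth. This takes $O(N)$ space, and its overhead is $O(q)=O(m)$ per split.

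For the analysis, fix $k$. Since the cuts are always correct, the family of groups of depth less than $k$ that get split does not depend on the random draws. Below, we consider only this family. For such a group, let $u\geq2$ be the length of its bracket divided by $\delta$, and let $m$ be its size. For a sample $n$, let $r_n$ be the largest value of $\log(u/m)$ among the groups that contain it. A dyadic maximal inequality compares $r_n$ with $r=\log(U/N)$.

\begin{lemma}\label{lem:max}
We have $\sum_{n}\max\{r_n-r,0\}\leq N/\ln2$.
\begin{proof}
Let $\alpha\geq0$. A sample with $r_n>r+\alpha$ lies in a group with $m<2^{-r-\alpha}u$. The maximal brackets of such groups have disjoint interiors, so their values of $u$ sum to at most $U$. Hence, at most $2^{-r-\alpha}U=2^{-\alpha}N$ samples have $r_n>r+\alpha$. Integration over $\alpha$ gives the result.
\end{proof}
\end{lemma}

Suppose that all groups in the family have spread at most $\Gamma$. Let
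\begin{align*}
L=\sqrt{\log\Gamma}\geq1,&&\psi(x)=x+\sqrt{x^2+L^2}.
\end{align*}
The function $\psi$ is increasing and $2$-Lipschitz. It satisfies
\begin{align}
\psi(x)\geq x,&&\psi(x)\geq\frac{L^2}{3\max\{L,-x\}}.\label{eq:psi}
\end{align}
The second bound follows from $\psi(x)=L^2/(\sqrt{x^2+L^2}-x)$ for $x\leq-L$, and from monotonicity for $x>-L$. In view of \eqref{eq:split}, each group charges $\min\{\log q,1+L^2/\log q\}$ to each of its samples.

\begin{lemma}\label{lem:charge}
If $\Gamma\geq U$, the total charge of sample $n$ is $O(1+\psi(r_n))$. For any $\Gamma\geq2$, it is $O(\log\log(4N)+\psi(r_n))$.
\begin{proof}
Let the successive groups of the sample have parameters $(m_i,u_i,q_i)$, so that $u_{i+1}=u_i/q_i$. Put $y_i=\log u_i-r_n$. Then
\begin{align*}
-r_n<y_i\leq\log m_i\leq12\log q_i,
\end{align*}
and therefore $y_{i+1}=y_i-\log q_i\leq\frac{11}{12}y_i$. Call a group early if $y_i\geq L$, and late otherwise. The early groups come first.

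Over the early groups, $y_i$ decreases geometrically and stays at least $\max\{L,-r_n\}$. By \eqref{eq:psi},
\begin{align}
\sum_{\text{early}}\frac{L^2}{\log q_i}\leq\frac{144L^2}{\max\{L,-r_n\}}=O(\psi(r_n)).\label{eq:early}
\end{align}
Their remaining charge is at most their number. This number is $O(\log\log(4N))$, since $1\leq y_i\leq\log N$. If $\Gamma\geq U$, every group but the last has $\log q_i\leq\log U\leq L^2$, so the number is also at most one plus the sum in \eqref{eq:early}.

If there is a late group, then $r_n>-L$, and \eqref{eq:psi} gives $L\leq3\psi(r_n)$. The first late group has $\log u_i<L+r_n$. Thus, the values $\log q_i$ of all late groups but the last sum to at most $L+r_n$. The last charge is at most $1+L$, because $\min\{x,1+L^2/x\}\leq1+L$ for $x>0$. The late groups therefore charge $O(1+\psi(r_n))$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For any continuous convex losses, the algorithm reports only correct brackets, uses $O(N)$ space, and reaches every precision $k$ in $O(Nk)$ time in the worst case. Under Assumption~\ref{ass}, it reaches every precision $k$ in expected time $O(N\Phi)$, with $\Phi$ as in \eqref{eq:Phi}. The implied constants are absolute.
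\begin{proof}
Correctness and the space bound follow from Proposition~\ref{prop:split}. The bisection process gives the worst-case bound. Under Assumption~\ref{ass}, a group of depth less than $k$ has levels at least $\delta/q$ apart. Hence, its spread is at most $\Gamma=K\geq U$, with $\gamma=\mu\delta$. By Proposition~\ref{prop:split} and Lemma~\ref{lem:charge}, these groups are split in expected time $O(N+\sum_n\psi(r_n))$, and no deeper group is split before them. By Lemma~\ref{lem:max} and the Lipschitz property,
\begin{align}
\sum_n\psi(r_n)\leq N\psi(r)+2N/\ln2.\label{eq:sum}
\end{align}
The smaller of the two time bounds is $O(N\Phi)$.
\end{proof}
\end{theorem}

\begin{example}
Let $K\leq N^{\beta}$ for a fixed $\beta$. If $U\leq N^{1-\eta}$, then $\psi(r)\leq(\log K)/(2|r|)\leq\beta/(2\eta)$, so the expected time is linear. If $U=N$, then $\psi(r)=\sqrt{\log K}$, so it is $O(N\sqrt{\log N})$.
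\end{example}

\subsection{Extension to Other Settings}
The first extension shows that linear time persists at much finer precisions when the staircase has few stairs.

\begin{corollary}
Fix $\eta,\beta>0$. Under Assumption~\ref{ass}, if $K\leq N^\beta$ and $z^*$ has at most $N^{1-\eta}$ distinct values, the expected time is $O(N)$.
\begin{proof}
By \eqref{eq:cut}, samples on one stair are never separated. On a stair with at least $N^{\eta/2}$ samples, every group has $\log q\geq(\eta/24)\log N$. Since $k\leq\log K\leq\beta\log N$, each of its samples receives $O(1)$ charges of size $O(1)$. There are at most $N^{1-\eta/2}$ other samples. Each is charged at most $k+1+L=O(\log N)$.
\end{proof}
\end{corollary}

The next two extensions do not need strict convexity. The first concerns the integer problem of \cite{ahuja}.

\begin{corollary}
Let the losses be integer valued and convex on $\{0,\ldots,V\}$, with $|l_n(i+1)-l_n(i)|\leq G$. An exact integer optimum can be found in expected time $O(N\Phi)$, where $U$ is the power of two in $(V,2V]$ and $K=\max\{G,2U\}$.
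\begin{proof}
Interpolate the losses linearly on $[0,V]$. Then $c$ changes only at integers, so $z^*$ is integral. Since $\delta<1$, it is determined by its cells. Every group has spread at most $K$, with $\gamma=1$, and the proof of Theorem~\ref{thm:upper} applies.
\end{proof}
\end{corollary}

\begin{corollary}
Let the losses be convex and $G$-Lipschitz for a given $G$, and let $0<\epsilon\leq1$. A monotone transform whose average loss is within $\epsilon G(A-B)$ of the minimum can be found in expected time $O(N\Phi)$, where $U=2^{\lceil\log(2/\epsilon)\rceil}$ and $K=U^2$. This is $O(N)$ for $\epsilon\geq N^{\eta-1}$ with fixed $\eta>0$, and $O(N\sqrt{\log N})$ for $\epsilon=1/N$.
\begin{proof}
Add $\mu(z-B)^2/2$ to every loss, where $\mu=\epsilon G/(A-B)$. Assumption~\ref{ass} then holds with $2G$ in place of $G$, and $2G/(\mu\delta)=2U/\epsilon\leq U^2$. Run the algorithm and return the right endpoints of the cells. The added term and the rounding each cost at most $\epsilon G(A-B)/2$ per sample.
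\end{proof}
\end{corollary}

Smoothness gives a further improvement.

\begin{corollary}\label{cor:smooth}
If $0<\mu\leq l_n''\leq\kappa\mu$ for all $n$, with $\kappa\geq2$, the expected time is
\begin{align*}
O\Big(N\Big(\log\log(4N)+r+\sqrt{r^2+\log\kappa}\Big)\Big).
\end{align*}
\begin{proof}
A group with bracket $[a,b]$ has spread at most $\kappa$, with $\gamma=\mu(b-a)$. We use the second bound in Lemma~\ref{lem:charge} together with \eqref{eq:sum}.
\end{proof}
\end{corollary}

\begin{remark}
The gains are asymptotic, and we have not tuned the constants in $q$ and $s$. When pooled minimizers can be updated in constant time, as for the square error, pooling is already linear.
\end{remark}

\section{The Anytime Algorithm is Optimal and Randomization is Necessary}\label{sec:lower}
In this section, we prove lower bounds under Assumption~\ref{ass}. After rescaling, $[B,A]=[0,U]$, $\delta=\mu=1$ and $G=K\geq2U$. The algorithm may know these parameters, and we count only its queries. We also strengthen the oracle: a query $(n,z)$ returns the whole restriction of $l_n$ to $(z-\frac12,z+\frac12)$. In particular, it gives the value and all derivatives at $z$.

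Hiding a minimizer in nested intervals goes back to \cite{nemirovski}. Here, each choice of a subinterval is stored in only some of the losses. Separations between randomized and deterministic finite-sum methods are known in high dimension \cite{woodworth}, through different constructions.

\subsection{Construction of the Hard Losses}
Fix positive integers $H$, $m\leq N$ and $\theta$, where $\theta$ divides $m$. Let
\begin{align*}
u=8\cdot4^H,&&T_h=(5\theta)^hu,&&J=\lfloor N/m\rfloor.
\end{align*}
We require
\begin{align}
Ju\leq U,&&48(20\theta)^H\leq K.\label{eq:fit}
\end{align}
The first $Jm\geq N/2$ samples form $J$ consecutive blocks of size $m$. Block $i$ is assigned the interval $[(i-1)u,iu)$. The remaining samples have the loss $(z-U)^2/2$. The losses of a block with interval $[a,a+u)$ are built as follows.
\begin{enumerate}
\item The interval is the root of a binary tree of height $H$. The children $v_{-1}$ and $v_{+1}$ of an internal node $v$ are its second and third quarters. The leaves have length $8$.
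\item Each internal node has a sign $\sigma_v\in\{-1,+1\}$ and a set $O_v$ of samples from the block, its \emph{owners}. Following the signs from the root gives the \emph{selected} path and leaf. We require $|O_v|=m/\theta$ on this path. Let $e_{n,v}=\theta\sigma_v$ if $n\in O_v$, and $e_{n,v}=0$ otherwise.
\item On a leaf $v$, let $f_{n,v}$ be $-T_0$ on the left half and $T_0$ on the right half. On a node $v$ of height $h\geq1$, with $e=e_{n,v}$ and $T=T_{h-1}$, let
\begin{align*}
f_{n,v}=\begin{cases}
(e-4\theta)T&\text{on quarter 1},\\
(-1-e)T+f_{n,v_{-1}}&\text{on quarter 2},\\
(1-e)T+f_{n,v_{+1}}&\text{on quarter 3},\\
(e+4\theta)T&\text{on quarter 4}.
\end{cases}
\end{align*}
\item Let $f_n$ be the function of the root, extended by $-T_H$ to the left and by $T_H$ to the right. Let $E_n(z)=\int_a^zf_n$.
\item Let $\tau_n=-2T_H$ for the first $\lfloor m/2\rfloor$ samples, $\tau_n=2T_H$ for the last $\lfloor m/2\rfloor$ samples, and $\tau_n=0$ for a middle sample. With a fixed smooth probability density $\varphi$ supported in $(-\frac12,\frac12)$, set
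\begin{align*}
l_n(z)=(\varphi*E_n)(z)+\tfrac12(z-a)^2+\tau_nz.
\end{align*}
\end{enumerate}

\begin{lemma}\label{lem:hard}
These losses are infinitely differentiable and satisfy Assumption~\ref{ass}. On each block, $z^*$ is constant and lies within $\frac12$ of the center of the selected leaf.
\begin{proof}
By induction on the height $h$, the function $f_{n,v}$ is nondecreasing, is bounded by $T_h$ in absolute value, and has integral zero. Indeed, its values on the middle quarters lie in $[(-2-e)T,-eT]$ and $[-eT,(2-e)T]$. These lie between the two outer values because $2|e|+2\leq4\theta$. The outer values are at most $5\theta T$ in absolute value, and the four constants sum to zero. Hence, $l_n''\geq1$, and $|d_n|\leq3T_H+U\leq K$ by \eqref{eq:fit}.

Let $v$ be on the selected path. On the child $v_{\sigma_v}$, the constants added by $v$ sum over the block to
\begin{align*}
m\sigma_vT-(m/\theta)\theta\sigma_vT=0.
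\end{align*}
Thus, $\sum_nf_n$ equals $-mu$ and $mu$ on the two halves of the selected leaf. There, $|z-a|<u$. Since $\sum_n\tau_n=0$, the sum $\sum_nd_n$ has a zero $y$ within $\frac12$ of the center of this leaf.

We have $|d_n(y)-\tau_n|\leq T_H+u\leq2T_H$. So $d_n(y)\leq0$ on the first $\lfloor m/2\rfloor$ samples and $d_n(y)\geq0$ on the last $\lfloor m/2\rfloor$. Since the total is zero, all prefix sums $F_y(j)$ within the block are nonpositive. For nondecreasing $z$, convexity and summation by parts give
\begin{align*}
\sum_n\big(l_n(z_n)-l_n(y)\big)\geq-\sum_{j=1}^{m-1}F_y(j)(z_{j+1}-z_j)\geq0.
\end{align*}
The constant $y$ is therefore optimal for the block alone. These constants increase from block to block, and the remaining losses are minimized at $U$. Together, they form the unique optimal staircase.
\end{proof}
\end{lemma}

A \emph{probe} names a sample $n$ and a leaf of its block. It returns $e_{n,v}$ for every ancestor $v$ of that leaf, and we say that it passes through these nodes and the leaf.

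\begin{lemma}\label{lem:probe}
A query can be answered with at most two probes.
\begin{proof}
Since each $f_{n,v}$ has integral zero, $E_n(x)$ is determined by the numbers $e_{n,v}$ of the nodes that contain $x$. One probe reveals them. A query at $z$ depends only on $E_n$ over $(z-1,z+1)$. All node endpoints are multiples of $8$, so the set of nodes containing $x$ changes at most once in this interval.
\end{proof}
\end{lemma}

\subsection{Lower Bound for Randomized Algorithms}
\begin{lemma}\label{lem:rand}
Let $\theta=m$. Suppose that, on every instance above, an algorithm finds all selected leaves with probability at least $2/3$ and makes at most $Q$ queries in expectation. Then $Q\geq Jm(H-6)/12$.
\begin{proof}
Give each internal node one uniform owner and a uniform sign, all independent. A proposed leaf can be checked by probing it with all $m$ samples, which reveals every sign above it. We repeat the algorithm with fresh randomness until all $J$ proposed leaves pass this check. By Lemma~\ref{lem:probe}, the resulting procedure makes at most $\frac32(2Q+Jm)$ probes in expectation. When it stops, the owner of each internal node on a selected path has been probed through that node.

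Call a probe \emph{lost at $v$} if $v$ is on a selected path and the probe passes through the child $v_{-\sigma_v}$. A probe is lost at no more than one node.

Fix an internal node $v$. Condition on the randomness of the procedure and on the data of all other nodes, such that $v$ is on a selected path. The owner and sign of $v$ remain uniform and independent. Let $X$ count the probes through $v$ up to and including the first one that names its owner. Before that probe, every answer for $v$ is zero. So these $X$ probes form an initial part of one fixed sequence, whatever the owner and sign are. Different owners give different values of $X$, and hence $\mathbb EX\geq m/2$. Given the owner, each of these probes is lost at $v$ with probability $\frac12$. Thus, at least $m/4$ probes are lost at $v$ in conditional expectation.

There are always $JH$ internal nodes on the selected paths. Summing over $v$ gives $\frac32(2Q+Jm)\geq JHm/4$, which is the claim.
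\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $N\geq1$, $U=2^k\geq2$ and $K\geq2U$. If an algorithm reaches precision $k$ with probability at least $2/3$ on every instance satisfying Assumption~\ref{ass}, then it makes $\Omega(N\Phi)$ queries in expectation on some such instance. The implied constant is absolute.
\begin{proof}
We first prove the bound $N/3$. If $d_n(z)=z-1+1/(2N)$ for all $n$, then $c(1)=N$. Subtracting $1$ from any single $d_n$ makes $F_1(N)<0$, so that $c(1)<N$ and the correct output changes. All these instances satisfy Assumption~\ref{ass}. On the first one, the algorithm must therefore query each loss with probability at least $1/3$.

Now let
\begin{align*}
x=r+\sqrt{r^2+\log K},&&H=\lfloor\min\{k,x\}/6\rfloor,
\end{align*}
and note that $x(x-2r)=\log K$. If $H<12$, then $\Phi=O(1)$ and we are done. Otherwise, take $\theta=m=\lceil uN/U\rceil$. Since $u=2^{2H+3}\leq U$, we have $m\leq N$. Also, $Ju\leq Nu/m\leq U$. As $H\geq12$, the second condition in \eqref{eq:fit} follows from
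\begin{align*}
H(5+\log m)\leq\log K.
\end{align*}
For $m=1$, this holds because $5H\leq k\leq\log K$. For $m\geq2$, we have $uN/U>1$. Hence, $r<2H+3\leq3H$ and $\log m\leq2H+4-r$. Using $3H+r\leq6H\leq x$, we get
\begin{align*}
H(5+\log m)\leq H(3H-r)\leq x(x-2r)=\log K.
\end{align*}
So the construction applies. By Lemma~\ref{lem:hard}, the cells of $z^*$ identify the selected leaves. Lemma~\ref{lem:rand} gives $Q\geq NH/48=\Omega(N\Phi)$.
\end{proof}
\end{theorem}

\subsection{Lower Bound for Deterministic Algorithms}
\begin{theorem}\label{thm:det}
For the same parameters, every deterministic algorithm that reaches precision $k$ makes $\Omega(N\log U)$ queries on some instance satisfying Assumption~\ref{ass}.
\begin{proof}
If $k<12$ or $N<4$, then $\Phi=\Omega(k)$ and Theorem~\ref{thm:lower} suffices. Otherwise, take $m=4\lfloor N/4\rfloor$, $\theta=2$ and $H=\lfloor k/12\rfloor$. There is one block, and \eqref{eq:fit} holds because $u\leq48\cdot40^H\leq2^{12H}\leq U$.

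An adversary keeps a current node $v$, initially the root. It answers zero for every node whose data it has not yet fixed. When $v$ is internal and a total of $m/2$ probes through $v$ have been answered, it takes as $O_v$ some $m/2$ samples that have not been probed through $v$. It points $\sigma_v$ to a child through which at most $m/4$ probes have passed, and moves to that child. These choices agree with all earlier answers. Each move needs at least $m/4$ new probes.

Suppose that the algorithm stops while $v$ is internal. Fewer than $m/2$ samples have been probed through $v$. We can thus give $m/2$ other samples as owners to $v$ and all its internal descendants, and choose their signs freely. The other unfixed nodes get no owners. This produces instances that agree with all answers but have different selected leaves, so the algorithm errs on one of them. Hence, it needs at least $mH/4$ probes, and so at least $mH/8=\Omega(Nk)$ queries.
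\end{proof}
\end{theorem}

\begin{remark}
Any estimate within $\delta$ of $z_n^*$ identifies the selected leaf of its block. Thus, once $\Phi$ (respectively, $k$) exceeds an absolute constant, Theorem~\ref{thm:lower} (respectively, Theorem~\ref{thm:det}) also holds for algorithms that only approximate every $z_n^*$ within $\delta$.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have determined the cost of isotonic calibration for Lipschitz, strongly convex losses given by an oracle. The $O(N\log U)$ time of bisection is optimal among deterministic algorithms, whereas the randomized complexity is $\Theta(N\Phi)$. One anytime algorithm attains the latter bound at all precisions, in linear space, with no possibility of error and no knowledge of the constants of the losses. For the narrower class of smooth losses with a bounded condition number, Corollary~\ref{cor:smooth} gives $O(N\log\log N)$ time at $U=N$. We do not know whether linear time is possible in that case.

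\begin{thebibliography}{99}
\bibitem{platt} J. Platt, ``Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods,'' in \emph{Advances in Large Margin Classifiers}, 1999.
\bibitem{binning} B. Zadrozny and C. Elkan, ``Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers,'' in \emph{Proc. ICML}, 2001.
\bibitem{zadrozny} B. Zadrozny and C. Elkan, ``Transforming classifier scores into accurate multiclass probability estimates,'' in \emph{Proc. KDD}, 2002.
\bibitem{ayer} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman, ``An empirical distribution function for sampling with incomplete information,'' \emph{Ann. Math. Statist.}, vol. 26, pp. 641--647, 1955.
\bibitem{best} M. J. Best, N. Chakravarti, and V. A. Ubhaya, ``Minimizing separable convex functions subject to simple chain constraints,'' \emph{SIAM J. Optim.}, vol. 10, no. 3, pp. 658--672, 2000.
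\bibitem{chatterjee} S. Chatterjee and D. Ghoshal, ``Pointwise minmax representations for total variation denoising on graphs,'' arXiv:2611.25287, 2026.
\bibitem{rote} G. Rote, ``Isotonic regression by dynamic programming,'' in \emph{Proc. SOSA}, 2019.
\bibitem{yu} Z. Yu, X. Chen, and X. Li, ``A dynamic programming approach for generalized nearly isotonic optimization,'' arXiv:2011.03305, 2020.
\bibitem{quantized} K. Gokcesu and H. Gokcesu, ``A log-linear time sequential optimal calibration algorithm for quantized isotonic L2 regression,'' arXiv:2206.00744, 2022.
\bibitem{source} K. Gokcesu and H. Gokcesu, ``Efficient, anytime algorithms for calibration with isotonic regression under strictly convex losses,'' arXiv preprint, Nov. 2021.
\bibitem{ahuja} R. K. Ahuja and J. B. Orlin, ``A fast scaling algorithm for minimizing separable convex functions subject to chain constraints,'' \emph{Oper. Res.}, vol. 49, no. 5, pp. 784--789, 2001.
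\bibitem{hochbaum} D. S. Hochbaum and M. Queyranne, ``Minimizing a convex cost closure set,'' \emph{SIAM J. Discrete Math.}, vol. 16, no. 2, pp. 192--207, 2003.
\bibitem{floyd} R. W. Floyd and R. L. Rivest, ``Expected time bounds for selection,'' \emph{Commun. ACM}, vol. 18, no. 3, pp. 165--172, 1975.
\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, no. 2, pp. 488--499, 1995.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
\bibitem{xiao} L. Xiao and T. Zhang, ``A proximal stochastic gradient method with progressive variance reduction,'' arXiv:1403.4699, 2014.
\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor, and W. Yin, ``Breaking the span assumption yields fast finite-sum minimization,'' arXiv:1805.07786, 2018.
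\bibitem{smawk} A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, ``Geometric applications of a matrix-searching algorithm,'' \emph{Algorithmica}, vol. 2, pp. 195--208, 1987.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NIPS}, 2016.
\end{thebibliography}

\end{document}
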